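# Most correlated arms identification: optimal sample complexity via mean-squared errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly observes chosen entries of a Gaussian $K$-vector with unknown correlations, and must find the $h$ most mutually correlated entries with confidence $1-\delta$. Liu and Bubeck (COLT 2014) introduced this task and left two problems open: to reduce the cost of sampling the $h$ optimal arms, and to prove a lower bound for adaptive strategies. We solve both. First, we give an algorithm in which every arm, optimal or not, pays only for its own difficulty. Second, we identify a complexity $\mathsf T$ which, up to a factor $O(\log^2K)$, is determined by the mean-squared errors (MSEs) of regressions on small subsets of arms. For every instance with $\mathsf T\gg K$, the optimal number of samples as $\delta\to0$ is $(4+o(1))\mathsf T\log(1/\delta)$. No eigenvalue bounds are assumed. The term that Liu and Bubeck expected to be unavoidable is necessary in the worst case, but on some instances it exceeds the true cost by a factor of order $K$.

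## I. Introduction

In a sensor network, a group of strongly correlated sensors may point to a common source or to redundant hardware. Readings are costly, and a correlation can be measured only by reading sensors simultaneously. One would therefore like to choose the sensors to be read in the light of earlier readings.

Liu and Bubeck [2] formalized this task as *most correlated arms identification*. To each arm $i$ outside the optimal set $S^*$ they attach a suboptimality ratio $R_i>1$. Their algorithms use

$$
\tilde O\Big(\frac{h}{\alpha(\min_{i\notin S^*}R_i)}+\sum_{i\notin S^*}\frac1{\alpha(R_i)}+K\Big)\tag{1}
$$

samples, where $\alpha(R)=\frac12(\log R-1+1/R)$. In their concluding section they ask whether the first term can be substantially reduced on general instances, and they ask for a lower bound valid for all adaptive strategies. They also expect the second term to be unavoidable.

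Our starting point is the work of Ghosh, Prashanth, Sen and Gopalan [1] on a different objective. They score a subset $B$ by the MSE of predicting all arms from those in $B$, and they estimate this score by regression, with no eigenvalue assumption. We show that a weighted version of their score governs the *sample complexity* of the problem in [2]. If a few arms predict the others well, the remaining arms are needed only to measure small residuals.

We first define a complexity $\mathsf T$ and relate it to these MSEs (Proposition 1). We then construct an estimator whose cost matches $\mathsf T$ without knowledge of the correlations (Proposition 2).

Next, we answer the first question. We extend $R_i$ to optimal arms and replace (1) by $\tilde O(\sum_{i=1}^K1/\alpha(R_i)+K)$ (Theorem 1). A second algorithm has leading cost about $4\mathsf T\log(1/\delta)$ (Theorem 2), which can be far smaller than the second term of (1) (Corollary 1).

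Finally, we answer the second question with a matching lower bound for each instance (Theorem 3). We also show that Theorem 1 is nearly the best possible bound in terms of the ratios alone (Theorem 4).

*Related work.* We know of no earlier improvement of (1). The MSE objective for a single arm appears in [3]. The same sampling protocol is used in [4] to detect correlations and in [5] to find the largest mean.

Our lower bounds start from the change of measure in [6]. As in [7], this gives an implicit max–min bound, and the work lies in evaluating and attaining it. We borrow early acceptance from [8], importance sampling of distances from the coreset literature [9], design-based elimination from [10], and a separate verification stage from [11]. Theorem 4(b) adapts an idea of [12] for independent arms.

Allocating samples among subsets of correlated variables is studied for means in [13]. Regression on nested subsets goes back to [14], and multilevel telescoping is standard in simulation [15]. We also use Maurey's sampling argument [16] and an inequality of Delyon [17].

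Section II fixes notation. Sections III and IV treat estimation, and Sections V and VI state the upper and lower bounds. Section VII contains the proofs, and Section VIII concludes.

## II. Preliminaries

Let $2\le h<K$ and $X\sim\mathcal N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is unknown, positive definite, and has unit diagonal. In [2] the correlations are also assumed nonnegative. Our algorithms do not need this, and we indicate when the lower bounds hold under this restriction.

Let $\mathcal A$ be the family of $h$-subsets of $[K]$, and let $v(S)=\sum_{\{i,j\}\subseteq S}\sigma_{ij}$, the sum being over pairs of distinct arms. Assume that $v$ has a unique maximizer $S^*\in\mathcal A$, and set
$$\Delta_S=v(S^*)-v(S),\qquad \Delta=\min_{S\ne S^*}\Delta_S .$$

> **Protocol.** For $t=1,2,\dots$, choose a nonempty $A_t\subseteq[K]$ and observe the entries in $A_t$ of a fresh copy of $X$. Then either continue, or stop and output a member of $\mathcal A$.

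The number of samples is $N=\sum_t|A_t|$. For $\delta\in(0,1/4]$, an algorithm is *$\delta$-PAC* if on every instance it stops and outputs $S^*$ with probability at least $1-\delta$. The letters $c,C,c_1,\dots$ denote positive universal constants.

**Ratios.** Put $d_{ij}=1-\sigma_{ij}=\frac12\mathbb E(X_i-X_j)^2$. Let $d(S|S')$ be the sum of $d_{ij}$ over the pairs contained in $S$ but not in $S'$, so that $d(S|S^*)-d(S^*|S)=\Delta_S$. For every arm $i$, define

$$
R_i=\min_{S\in\mathcal A:\ i\in S\triangle S^*}\frac{d(S|S^*)}{d(S^*|S)},\qquad \gamma_i=\min(1,R_i-1).
$$

For $i\notin S^*$ this is the ratio of [2]. Note that $\gamma_i^{-2}\asymp1+1/\alpha(R_i)$ and $\min_{i\in S^*}R_i=\min_{i\notin S^*}R_i$.

**Quadratic forms.** Let $F_{S',S}=\frac12(\mathbf 1_{S'}\mathbf 1_{S'}^\top-\mathbf 1_S\mathbf 1_S^\top)$ and $F_S=F_{S^*,S}$. Then $\operatorname{Tr}(F_{S',S}\Sigma)=v(S')-v(S)$. For symmetric $F$, write
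$$\|F\|_\Sigma^2=\operatorname{Tr}(F\Sigma F\Sigma)=\tfrac12\operatorname{Var}(X^\top FX).$$
The triangle inequality gives $\|F_{S',S}\|_\Sigma\le h^2$.

**Weighted MSE.** For $B\subseteq[K]$, define

$$
\psi_F(B)=\mathbb E\big\|\Sigma^{1/2}F\,(X-\mathbb E[X|X_B])\big\|^2
=\operatorname{Tr}\Big(F\Sigma F\,\big(\Sigma-\Sigma_{\cdot B}\Sigma_{BB}^{-1}\Sigma_{B\cdot}\big)\Big).
$$

The objective of [1] is the case $F\Sigma F=I$.

## III. Non-adaptive estimation

A *design* $n$ assigns a number $n_A\ge0$ to each nonempty $A\subseteq[K]$. Its cost is $|n|=\sum_An_A|A|$. A *decomposition* of $F$ is an identity $F=D+\sum_AF_A$, where $D$ is diagonal and each $F_A$ is symmetric and supported on $A\times A$.

The number $\operatorname{Tr}(D\Sigma)=\operatorname{Tr}D$ is known, and $\operatorname{Tr}(F_A\Sigma)$ can be estimated by observing $A$. With the convention $0/0=0$, define

$$
V_\Sigma(F;n)=\min_{\text{decompositions}}\ \sum_A\frac{\|F_A\|_\Sigma^2}{n_A}.
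$$

The function $\sqrt{V_\Sigma(\cdot\,;n)}$ satisfies the triangle inequality, and $V_\Sigma(F;tn)=V_\Sigma(F;n)/t$.

For a finite family $\mathcal F$ with tolerances $z_F>0$, let $\mathsf T(\mathcal F,z)$ be the least cost of a design with $V_\Sigma(F;n)\le z_F^2$ for all $F\in\mathcal F$. These minima are attained, by compactness. The complexity of the instance is

$$
\mathsf T=\min\big\{|n|:\ V_\Sigma(F_S;n)\le\Delta_S^2\ \text{ for all }S\ne S^*\big\}.\tag{2}
$$

Its counterpart in terms of MSEs is

$$
\mathsf H=\inf_{(D_S)}\ \max_{1\le m\le K}\ m\,\min_{\mathsf B}\ \max_{S\ne S^*}\frac{\mathbb E\,\psi_{F_S-D_S}(\mathsf B)}{\Delta_S^2}.
$$

Here the matrices $D_S$ are diagonal, and $\mathsf B$ ranges over random subsets with fewer than $m$ elements.

**Proposition 1 (*Complexity and MSE*).** We have $\mathsf H/4\le\mathsf T\le8\lceil\log_2K\rceil^2\,\mathsf H$.

*Proof.* See Section VII-A.

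The design behind the upper bound regresses all arms on a nested sequence of subsets, and observes the smaller subsets more often.

**Remark 1 (Well-conditioned instances).** For the identity matrix, the minimization separates over entries and gives $V_I(F;n)=\sum_{i\ne j}F_{ij}^2/n_{ij}$, where $n_{ij}=\sum_{A\ni i,j}n_A$. With $n_i=\sum_{A\ni i}n_A$ we have $n_{ij}\le\min(n_i,n_j)$, with equality for nested sets. Hence, if the eigenvalues of $\Sigma$ lie between two positive constants,
$$\mathsf T\asymp\min\Big\{\sum_in_i:\ \sum_i\deg_S(i)/n_i\le\Delta_S^2\ \text{ for all }S\neq S^*\Big\}.$$
Here $\deg_S(i)$ counts the pairs containing $i$ that lie in exactly one of $S$ and $S^*$.

## IV. Efficient estimation with unknown correlations

Fix $\epsilon\in(0,1/10]$. The following procedure takes a family $\mathcal F$ of matrices $F_{S',S}$, tolerances $z$, a level $\eta\le1/2$, and a number $k$ of blocks.

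> **Estimate$(\mathcal F,z,\eta,k)$**
>
> 1. Observe all arms in $\lceil c_1\epsilon^{-2}(K+\log(1/\eta))\rceil$ rounds. Let $\hat\Sigma$ be the average of $XX^\top$ over this pilot sample.
> 2. Find a cheapest design $n$ with $2(1+\epsilon)^3V_{\hat\Sigma}(F;n)\le z_F^2$ for all $F\in\mathcal F$, together with minimizing decompositions. Abort if $|n|>4Kh^4/\min_Fz_F^2$.
> 3. Repeat the following block $k$ times. Observe all arms in $\lceil1/\epsilon\rceil$ rounds, and let $W$ be the average of $XX^\top$. For each $A$, draw $N_A\sim\mathrm{Poisson}(n_A)$ independently and observe $A$ in fresh copies $X^{A,1},\dots,X^{A,N_A}$. For each $F$, report
> $$Y_F=\operatorname{Tr}D+\sum_{A:\,n_A>0}\Big[\operatorname{Tr}(F_AW)+\frac1{n_A}\sum_{t\le N_A}\big((X^{A,t})^\top F_AX^{A,t}-\operatorname{Tr}(F_AW)\big)\Big].$$

The control matrix $W$ lets us use designs with many small weights $n_A$ without rounding them up.

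**Proposition 2 (*Estimation without eigenvalue bounds*).** With probability at least $1-\eta$ over the pilot, the procedure does not abort and the following hold conditionally on the pilot.

- The blocks are i.i.d., with $\mathbb EY_F=\operatorname{Tr}(F\Sigma)$ and $\operatorname{Var}Y_F\le z_F^2$ for all $F\in\mathcal F$.
- The expected cost of a block is at most $2(1+\epsilon)^5\,\mathsf T(\mathcal F,z)+2K/\epsilon$.

*Proof.* See Section VII-B.

**Remark 2 (Relation to regression).** The Schur complements of $\hat\Sigma$ are normalized residual sums of squares and products from least squares, as in the estimator of [1]. As there, one batch serves all subsets, and errors are relative to the residual variances. This is why no condition number appears.

## V. Most correlated arms: Upper bound

The obstacle to early acceptance noted in [2] is that accepted arms still contribute to the objective. However, an undecided arm $i$ interacts with the accepted set $G$ only through $b_i=\sum_{l\in G}d_{il}$. One random partner per round suffices to estimate this sum.

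> **Algorithm 1: Acceptance and rejection with random partners**
>
> Observe all arms in $\lceil c_2\log(K/\delta)\rceil$ rounds, and let $\tilde d_{ij}$ be the average of $\frac12(X_i-X_j)^2$. Set $G=\emptyset$ and $U=[K]$. For $r=1,2,\dots$, while $U\ne\emptyset$:
>
> 1. Play $\lceil c_24^r\log(Kr/\delta)\rceil$ rounds. In each, every $i\in U$ draws a partner $l\in G$ with probability $p_{il}\propto\tilde d_{il}$, provided $G\neq\emptyset$. Observe $U$ and the partners.
> 2. For $i,j\in U$, estimate $d_{ij}$ by averaging $\frac12(X_i-X_j)^2$. Estimate $b_i$ by averaging $(X_i-X_l)^2/(2p_{il})$, or by $0$ if $G=\emptyset$.
> 3. The candidates are the $S\in\mathcal A$ with $G\subseteq S\subseteq G\cup U$. For candidates $S,S'$, obtain $\hat d(S|S')$ by substituting the estimates in
> $$d(S|S')=\sum_{i\in S\setminus S'}b_i+\sum_{\{i,j\}\subseteq S\cap U,\ \{i,j\}\not\subseteq S'}d_{ij}.\tag{3}$$
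> Call $S$ *beaten* if $(1-2^{-r})\hat d(S|S')>(1+2^{-r})\hat d(S'|S)$ for some candidate $S'$.
> 4. Move from $U$ to $G$ the arms that lie in every unbeaten candidate. Delete from $U$ the arms that lie in none.
>
> Output $G$.

**Theorem 1 (*Each arm pays for its own ratio*).** With probability at least $1-\delta$, Algorithm 1 outputs $S^*$ and
$$N\le C\sum_{i=1}^K\frac1{\gamma_i^2}\log\frac{K\log(e/\gamma_i)}{\delta}.$$

*Proof.* See Section VII-C.

Thus the first term of (1) is replaced by $\sum_{i\in S^*}1/\alpha(R_i)$. This sum is never larger, and it is smaller by a factor of order $h$ when one optimal arm accounts for most of it.

The second algorithm attains $\mathsf T$. It uses the function $\varphi(x)=\log(1+x+x^2/3)$ for $x\ge-3/2$, extended by $\varphi(x)=-\log4$ for $x<-3/2$.

> **Algorithm 2: Successive elimination with verification**
>
> Run epochs $j=1,2,4,8,\dots$ on fresh samples, with $\eta_j=8^{-j}$. If a call to Estimate aborts, go to the next epoch.
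>
> 1. Set $\mathcal S=\mathcal A$. For $r=1,\dots,j$, while $|\mathcal S|>1$, put $w_r=h^22^{-r}$ and do the following.
>    - Pick $S'\in\mathcal S$. Call Estimate on $\{F_{S,S'}:S\in\mathcal S\}$ with tolerances $\epsilon w_r/4$, level $\eta_j$, and $\lceil8\log(|\mathcal A|/\eta_j)\rceil$ blocks.
>    - Let $\hat v(S)$ be the median of the reports for $S$, and let $\hat\Delta_S=\max_{\mathcal S}\hat v-\hat v(S)$.
>    - Remove every $S$ with $\hat\Delta_S>w_r$, and store its $\hat\Delta_S$.
> 2. If $\mathcal S=\{\hat S\}$, call Estimate on $\{F_{\hat S,S}:S\ne\hat S\}$ with tolerances $\hat\Delta_S/\sqrt\epsilon$, level $\delta\eta_j$, and
> $$k=\Big\lceil\frac{2}{\epsilon(1-7\epsilon)}\Big(\log\frac1{\delta\eta_j}+\frac1\epsilon\log\frac{|\mathcal A|}{\eta_j}\Big)\Big\rceil$$
> blocks. Stop and output $\hat S$ if, for every $S\neq\hat S$, the reports $Y_{S,t}$ satisfy
> $$\sum_{t=1}^k\big[\varphi(\epsilon Y_{S,t}/\hat\Delta_S)-\epsilon/3\big]\ge\log\frac1{\delta\eta_j}.\tag{4}$$

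**Theorem 2 (*Sample complexity bound*).** Algorithm 2 is $\delta$-PAC. With $\Lambda=\lceil\log_2(4h^2/\Delta)\rceil$, it satisfies
$$
\mathbb EN\le\Big(4(1+C\epsilon)\,\mathsf T+\frac{CK}{\epsilon^2}\Big)\log\frac1\delta+\frac{C\Lambda}{\epsilon^3}\Big[(\mathsf T+K)\big(\log|\mathcal A|+\Lambda\big)+K^2\Big].
$$

*Proof.* See Section VII-D.

**Corollary 1 (*The second term of (1) is avoidable*).** Let $h=2$ and $0<\gamma\le1/K$. There is an instance with all correlations above $1/2$ and $\sum_{i\notin S^*}1/\alpha(R_i)\asymp K\gamma^{-2}$, on which Algorithm 2 with $\epsilon=1/10$ has
$$\mathbb EN\le C\gamma^{-2}\big(\log(1/\delta)+\log^2(1/\gamma)\big).$$

*Proof.* See Section VII-E.

## VI. Most correlated arms: Lower bound

**Theorem 3 (*Lower bound for every instance*).** For every instance, every $\delta$-PAC algorithm and every $\epsilon\in(0,1)$,
$$\mathbb EN\ge4(1-\epsilon)^2\Big(\mathsf T-\frac K{\epsilon^2}\Big)\log\frac1{2.4\,\delta}.$$
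If $\epsilon\le\min_{i\neq j}\sigma_{ij}$, this also holds for algorithms that are $\delta$-PAC only on instances with nonnegative correlations.

*Proof.* See Section VII-F.

**Remark 3 (Comparison to the upper bound).** Fix a small $\epsilon$. As $\delta\to0$, Algorithm 2 is within a factor $1+O(\epsilon)$ of every $\delta$-PAC algorithm, on every instance with $\mathsf T\ge K/\epsilon^3$. This includes algorithms tuned to the instance.

**Theorem 4 (*Worst-case lower bounds*).** The following hold even for algorithms that are $\delta$-PAC only on instances with nonnegative correlations.

(a) Let $g_1,\dots,g_K\in(0,1/32]$ satisfy $\min_{i\le h}g_i=\min_{i>h}g_i$. There is an instance with $S^*=[h]$ and $\gamma_i\ge g_i$ for all $i$, on which every algorithm has
$$\mathbb EN\ge c\sum_{i=1}^Kg_i^{-2}\log\frac1{2.4\,\delta}.$$

(b) Let $K=2h$ be sufficiently large. For every algorithm there are instances with arbitrarily large $\mathsf T$ on which $\mathbb EN\ge c\,\mathsf T\log|\mathcal A|$.

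*Proof.* See Section VII-G.

Part (a) shows that Theorem 1 is optimal up to logarithms among bounds that decrease with the ratios. It confirms the expectation of [2] in the worst-case sense. Part (b) shows that the factor $\log|\mathcal A|$ in Theorem 2 cannot be dropped when $h=K/2$, except possibly at the price of factors that depend on the gaps.

## VII. Convergence proofs

We use three standard facts. The first two can be found in [18].

**(F1)** Let $\hat\Sigma$ average $XX^\top$ over at least $c_1\epsilon^{-2}(K+\log(1/\eta))$ independent copies of $X$. With probability at least $1-\eta$, we have $(1+\epsilon)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$.

**(F2)** (Bernstein's inequality.) Let $\mathbb EY=1$ and $0\le Y\le4Z^2$, with $Z$ standard normal. For $u\in(0,1]$, the average of $n$ independent copies of $Y$ lies in $[1-u,1+u]$ with probability at least $1-2e^{-cnu^2}$.

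**(F3)** Suppose a $\delta$-PAC algorithm has $\mathbb E_\Sigma N<\infty$, and let $n_A$ be the expected number of rounds with $A_t=A$. For any instance $\Sigma'$ with a different optimal set,
$$\sum_An_A\,\mathrm{KL}\big(\mathcal N(0,\Sigma_{AA})\,\|\,\mathcal N(0,\Sigma'_{AA})\big)\ge\ell_0:=\log\frac1{2.4\,\delta}.$$
This follows from [6, Lemma 1], with subsets as arms, by truncating the algorithm at round $t$ and letting $t\to\infty$.

### A. Proof of Proposition 1

Let $\Pi_B$ be the orthogonal projection, for the Hilbert norm $\|\cdot\|_\Sigma$, onto the symmetric matrices supported on $B\times B$.

**Lemma 1.** We have $\psi_F(B)\le\|F-\Pi_BF\|_\Sigma^2\le2\psi_F(B)$.

*Proof.* The map $F\mapsto Q=\Sigma^{1/2}F\Sigma^{1/2}$ turns $\|\cdot\|_\Sigma$ into the Frobenius norm. Let $P$ project onto the span of $\{\Sigma^{1/2}e_i:i\in B\}$. Then $F$ is supported on $B\times B$ exactly when $Q=PQP$. So $\Pi_BF$ corresponds to $PQP$; it is the form $F$ evaluated at the regression prediction $\mathbb E[X|X_B]$.

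The residual covariance is $\Sigma^{1/2}(I-P)\Sigma^{1/2}$, so $\psi_F(B)=\|(I-P)Q\|_{\rm F}^2$. Finally,
$$\|Q-PQP\|_{\rm F}^2=\|(I-P)Q\|_{\rm F}^2+\|PQ(I-P)\|_{\rm F}^2,$$
and the second term is at most the first. ∎

*Lower bound on $\mathsf T$.* Take an optimal design $n$ in (2), with minimizing decompositions $F_S=D_S+\sum_AF_{S,A}$. Fix $m$ and put $\lambda=2\mathsf T/m$. Draw independent $N_A\sim\mathrm{Poisson}(n_A/\lambda)$, and let $\mathsf B$ be the union of the sets with $N_A>0$.

The matrix $\hat F_S=\sum_A\lambda N_AF_{S,A}/n_A$ is supported on $\mathsf B\times\mathsf B$ and has mean $F_S-D_S$. By Lemma 1,
$$\mathbb E\,\psi_{F_S-D_S}(\mathsf B)\le\mathbb E\|F_S-D_S-\hat F_S\|_\Sigma^2=\lambda\sum_A\frac{\|F_{S,A}\|^2_\Sigma}{n_A}\le\lambda\Delta_S^2.$$
Also $\mathbb E|\mathsf B|\le\mathsf T/\lambda=m/2$, so $|\mathsf B|<m$ with probability at least $1/2$. Conditioning on this event at most doubles the left side. Hence $\mathsf H\le4\mathsf T$.

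*Upper bound on $\mathsf T$.* Let $H>\mathsf H$ and $L=\lceil\log_2K\rceil$. There are diagonal $D_S$ and random sets $\mathsf B_0,\dots,\mathsf B_{L-1}$ with $|\mathsf B_l|<2^l$ and
$$\mathbb E\psi_{F_S-D_S}(\mathsf B_l)\le2^{-l}H\Delta_S^2\quad\text{for all }S\neq S^*.$$
Put $\mathsf C_l=\mathsf B_0\cup\dots\cup\mathsf B_l$ for $l<L$, and $\mathsf C_L=[K]$. Then $\mathsf C_0=\emptyset$ and $|\mathsf C_l|\le2^{l+1}$.

The increments $F_{S,l}=(\Pi_{\mathsf C_l}-\Pi_{\mathsf C_{l-1}})(F_S-D_S)$, for $1\le l\le L$, sum to $F_S-D_S$. Since the projections are nested, Lemma 1 gives $\mathbb E\|F_{S,l}\|_\Sigma^2\le4\cdot2^{-l}H\Delta_S^2$. Set
$$t_l=4LH2^{-l},\qquad n_A=\sum_lt_l\,\mathbb P(\mathsf C_l=A),\qquad F_{S,A}=\sum_l\mathbb E\big[F_{S,l}\mathbf 1\{\mathsf C_l=A\}\big].$$
Together with $D_S$, the matrices $F_{S,A}$ decompose $F_S$. By Cauchy–Schwarz,
$$\sum_A\frac{\|F_{S,A}\|_\Sigma^2}{n_A}\le\sum_{l=1}^L\frac{\mathbb E\|F_{S,l}\|_\Sigma^2}{t_l}\le\Delta_S^2.$$
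The cost is $|n|\le\sum_lt_l2^{l+1}=8L^2H$. Let $H\downarrow\mathsf H$. ∎

### B. Proof of Proposition 2

Condition on a pilot satisfying (F1). The quantity $\operatorname{Tr}(FM_1FM_2)$ is increasing in each positive semidefinite argument $M_1,M_2$. Hence $\|F\|_\Sigma^2$ and $\|F\|_{\hat\Sigma}^2$ agree within a factor $(1+\epsilon)^2$, for all symmetric $F$ simultaneously. It follows that
$$|n|\le2(1+\epsilon)^5\,\mathsf T(\mathcal F,z).$$
A design that observes only $[K]$ shows that $\mathsf T(\mathcal F,z)\le Kh^4/\min_Fz_F^2$. Since $2(1+\epsilon)^5<4$, there is no abort. The expected cost of a block is $|n|+K\lceil1/\epsilon\rceil$, which gives the cost bound.

Given $W$, the brackets in $Y_F$ are independent, and the bracket for $A$ has mean $\operatorname{Tr}(F_A\Sigma)$. Thus $\mathbb E[Y_F|W]=\operatorname{Tr}(F\Sigma)$. By the variance formula for a compound Poisson sum, with $X$ independent of $W$,
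$$\operatorname{Var}Y_F=\sum_A\frac{\mathbb E\big(X^\top F_AX-\operatorname{Tr}(F_AW)\big)^2}{n_A}\le2(1+\epsilon)\sum_A\frac{\|F_A\|_\Sigma^2}{n_A}\le2(1+\epsilon)^3V_{\hat\Sigma}(F;n)\le z_F^2.\qquad∎$$

### C. Proof of Theorem 1

Take $c_2$ large. By (F2), with probability at least $1-\delta/2$ we have $d_{ij}/2\le\tilde d_{ij}\le2d_{ij}$ for all pairs. On this event $p_{il}\ge d_{il}/(4b_i)$ in every phase. Given the past, the variable
$$\frac{(X_i-X_l)^2}{2p_{il}b_i}=\frac{d_{il}}{p_{il}b_i}\,Z^2$$
therefore has mean one and is at most $4Z^2$, where $Z$ is standard normal and independent of the partner $l$.

By (F2), each of the at most $K^2$ estimates in phase $r$ has relative error at most $2^{-r}$, except with probability $\delta/(4K^2r^2)$. So with probability at least $1-\delta$, all estimates in all phases are this accurate. We work on this event. The coefficients in (3) are nonnegative, so every $\hat d(S|S')$ also has relative error at most $2^{-r}$.

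If $S$ is beaten by $S'$, then $d(S|S')>d(S'|S)$, that is, $v(S)<v(S')$. Hence $S^*$ is never beaten. By induction it remains a candidate, and all decisions are correct.

Let $r_i=\lceil\log_2(8/\gamma_i)\rceil$ and $u=2^{-r_i}\le1/8$. Every candidate $S$ with $i\in S\triangle S^*$ satisfies
$$\frac{d(S|S^*)}{d(S^*|S)}\ge1+8u>\Big(\frac{1+u}{1-u}\Big)^2,$$
so it is beaten by $S^*$ in phase $r_i$. Arm $i$ therefore leaves $U$ by the end of that phase.

Each round costs at most $2|U|$. Charging two samples per round to each undecided arm gives
$$N\le CK\log(K/\delta)+C\sum_i\sum_{r\le r_i}4^r\log(Kr/\delta),$$
which implies the theorem. ∎

### D. Proof of Theorem 2

The function $\varphi$ is nondecreasing and at least $-\log4$. For all real $x$,

$$
e^{\varphi(x)}\le1+x+\tfrac{x^2}3,\qquad\varphi(x)\ge x-\tfrac{x^2}6,\qquad\varphi(x)^2\le\tfrac43x^2.\tag{5}
$$

The first inequality holds because the quadratic has minimum $1/4$. The second is Delyon's [17]: for $x\ge-3/2$ the difference vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$, and for $x<-3/2$ it is immediate. The third follows from $|\varphi'|\le2/\sqrt3$.

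Write $\ell=\log(1/\delta)$. In step 2, put $x_S=\epsilon Y_{S,1}/\hat\Delta_S$. If the pilot of that step satisfies Proposition 2, then $\operatorname{Var}x_S\le\epsilon$.

*Wrong outputs.* Suppose $\hat S\ne S^*$ in epoch $j$, and let $x=x_{S^*}$. Then $\mathbb Ex<0$, so
$$\mathbb Ee^{\varphi(x)}\le\mathbb Ee^{\varphi(x-\mathbb Ex)}\le1+\epsilon/3\le e^{\epsilon/3}.$$
By Markov's inequality, (4) holds for $S=S^*$ with probability at most $\delta\eta_j$. Including pilot failures, the probability of a wrong output is at most $\sum_j2\delta\eta_j<\delta$.

*Elimination.* By Chebyshev's inequality, each report in phase $r$ is within $\epsilon w_r/2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the pilot succeeds and all medians are that accurate, except with probability $2\eta_j$.

Suppose this holds in every phase of the epoch. By induction, $S^*$ is never removed and $|\hat\Delta_S-\Delta_S|\le\epsilon w_r$ in phase $r$. Consequently:

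- Every stored value satisfies $|\hat\Delta_S-\Delta_S|\le\epsilon\hat\Delta_S$.
- The survivors of phase $r$ have $\Delta_S\le2w_r$. In particular, only $S^*$ remains if $j\ge\Lambda$.
- The sets entering phase $r$ have $\Delta_S\le4w_r$. For $r=1$ this follows from $\Delta_S\le h^2$.

Let $n^*$ be optimal in (2). Since $F_{S,S'}=F_{S'}-F_S$, we have $V_\Sigma(F_{S,S'};n^*)\le64w_r^2$ in phase $r$. The call in this phase therefore has $\mathsf T(\mathcal F,z)\le1024\,\mathsf T/\epsilon^2$.

Define the *nominal cost* of a call as its expected cost given the past and its pilot. Then $\mathbb EN$ is the expected sum of the nominal costs. By Proposition 2, the nominal cost of a phase is at most

$$
C\epsilon^{-2}\big[(\mathsf T+K)(\log|\mathcal A|+j)+K^2\big].\tag{6}
$$

*Verification.* Suppose in addition that step 2 is reached and its pilot succeeds. Then $\hat S=S^*$. Each $x=x_S$ has $|\mathbb Ex-\epsilon|\le\epsilon^2$ and $\mathbb Ex^2\le\epsilon+2\epsilon^2$. By (5),
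$$\mathbb E\varphi(x)-\epsilon/3\ge\epsilon/2-\tfrac43\epsilon^2,\qquad\mathbb E\varphi(x)^2\le2\epsilon .$$
Since $-\epsilon\varphi\le1$ and $e^u\le1+u+u^2$ for $u\le1$, we obtain
$$\mathbb Ee^{-\epsilon(\varphi(x)-\epsilon/3)}\le\exp\big(-\tfrac12\epsilon^2(1-7\epsilon)\big).$$
By Markov's inequality and the choice of $k$, (4) fails for a given $S$ with probability at most $\eta_j/|\mathcal A|$.

The tolerances $z_S=\hat\Delta_S/\sqrt\epsilon$ satisfy $\Delta_S^2\le\epsilon(1+\epsilon)^2z_S^2$. Hence a block has expected cost at most $2\epsilon(1+\epsilon)^7\mathsf T+2K/\epsilon$. The nominal cost of step 2 is at most

$$
\Big(\frac{4(1+\epsilon)^7}{1-7\epsilon}\mathsf T+\frac{CK}{\epsilon^2}\Big)\ell+\frac C{\epsilon^3}\big[(\mathsf T+K)(\log|\mathcal A|+j)+K^2\big].\tag{7}
$$

*Total cost.* Call an epoch *good* if all its pilots succeed, all its medians are accurate, and its verification passes if it is reached. Given the past, epoch $j$ is bad with probability at most $(2j+2)8^{-j}$.

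The abort rule, together with $\hat\Delta_S>w_j$ and $\log|\mathcal A|\le K$, bounds the nominal cost of any epoch $j$ by
$$C4^j\big(\epsilon^{-2}K\ell+\epsilon^{-3}K(K+j)\big).$$
Bad epochs thus contribute at most $C(\epsilon^{-2}K\ell+\epsilon^{-3}K^2)$ to $\mathbb EN$.

Let $J$ be the index of the last epoch. A good epoch with $j\ge\Lambda$ ends the algorithm, so $\mathbb P(J>j)\le(2j+2)8^{-j}$ for such $j$. Hence $J<\infty$ almost surely, the algorithm is $\delta$-PAC, and $\mathbb EJ^2\le C\Lambda^2$.

The good epochs contain at most $2J$ phases and at most one verification. Applying (6) and (7) with $j\le J$ and taking expectations completes the proof. ∎

### E. Proof of Corollary 1

Let $\theta_1=(1+\gamma)/K$ and $\theta_i=i/K$ for $i\ge2$. For small $\tau>0$, put
$$\Sigma=(1-\tau)\big(\cos(\theta_i-\theta_j)\big)_{i,j}+\tau I .$$
The cosine matrix is positive semidefinite of rank two, and its entries exceed $\cos1>1/2$.

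Arms $1$ and $2$ are at angle $(1-\gamma)/K$. All other pairs are at angle at least $1/K$, and each arm $i\ge3$ belongs to a pair at angle exactly $1/K$. For small $\tau$ it follows that $S^*=\{1,2\}$, that $R_i-1\asymp\gamma$ for all $i$, and that $\Delta\asymp\gamma/K^2$.

For $S=\{i,j\}\neq S^*$, the matrix $F_S$ differs by a diagonal matrix from
$$F=\tfrac12(e_i-e_j)(e_i-e_j)^\top-\tfrac12(e_1-e_2)(e_1-e_2)^\top,$$
and $\|F\|_\Sigma\le d_{ij}+d_{12}\le c_3\Delta_S/\gamma$.

Take $B=\{1,2\}$. Use the decomposition $F=\Pi_BF+(F-\Pi_BF)$ with $n_B=2c_3^2/\gamma^2$ and $n_{[K]}=1/K$. Lemma 1 gives
$$V_\Sigma(F_S;n)\le\Delta_S^2/2+2K\psi_F(B).$$
At $\tau=0$ the matrix $\Sigma_{BB}$ is invertible and $X_B$ determines $X$. So $\psi_F(B)\to0$ as $\tau\to0$, and $\mathsf T\le C\gamma^{-2}$ for small $\tau$.

Now apply Theorem 2, using $K^2\le\gamma^{-2}$ and $\log|\mathcal A|+\Lambda\le C\log(1/\gamma)$. ∎

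### F. Proof of Theorem 3

For symmetric $\Theta$, let $q_A(\Theta)=\operatorname{Tr}\big((\Sigma_{AA}^{-1}\Theta_{AA})^2\big)$. Suppose that the eigenvalues $x_a$ of $\Sigma_{AA}^{-1}\Theta_{AA}$ are at least $-\epsilon$. Then

$$
\mathrm{KL}\big(\mathcal N(0,\Sigma_{AA})\|\mathcal N(0,(\Sigma+\Theta)_{AA})\big)=\frac12\sum_a\int_0^{x_a}\frac{u\,du}{(1+u)^2}\le\frac{q_A(\Theta)}{4(1-\epsilon)^2}.\tag{8}
$$

Assume $\mathbb EN<\infty$, and let $n$ be as in (F3), so that $|n|=\mathbb EN$. Define
$$\bar n_A=\frac{n_A}{4(1-\epsilon)^2\ell_0}+\frac{\mathbf 1\{A=[K]\}}{\epsilon^2}.$$
It suffices to show that $\bar n$ is feasible in (2), because $\mathsf T\le|\bar n|$ is the claimed inequality.

Fix $S\ne S^*$. On the space of symmetric matrices with zero diagonal, consider the linear map sending $\Theta$ to the off-diagonal part of $\sum_AF_A$, where
$$F_A=\bar n_A\Sigma_{AA}^{-1}\Theta_{AA}\Sigma_{AA}^{-1}$$
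is padded with zeros. Its quadratic form is $\sum_A\bar n_Aq_A(\Theta)$, which is positive definite because $\bar n_{[K]}>0$. The map is therefore invertible, and we can choose $\Theta$ so that $F_S-\sum_AF_A$ is diagonal. For this choice,
$$s^2:=\sum_A\bar n_Aq_A(\Theta)=\operatorname{Tr}(F_S\Theta)=\sum_A\frac{\|F_A\|_\Sigma^2}{\bar n_A}\ge V_\Sigma(F_S;\bar n).$$

Suppose that $s>\Delta_S$, and let $\Sigma'=\Sigma-\Theta/s$. Since $\sum_A\bar n_Aq_A(\Theta/s)=1$, we have $0<q_{[K]}(\Theta/s)\le\epsilon^2$. Thus
$$(1-\epsilon)\Sigma\preceq\Sigma'\preceq(1+\epsilon)\Sigma .$$
So $\Sigma'$ is a positive definite correlation matrix, and $|\sigma'_{ij}-\sigma_{ij}|\le\epsilon$. Its entries are nonnegative if $\epsilon\le\min_{i\ne j}\sigma_{ij}$.

We have $\operatorname{Tr}(F_S\Sigma')=\Delta_S-s<0$, so $S^*$ is not optimal for $\Sigma'$. On the other hand, (8) bounds the sum in (F3) by
$$\ell_0\big(1-\epsilon^{-2}q_{[K]}(\Theta/s)\big)<\ell_0 .$$
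Both inequalities are strict. They persist after a small generic increase of the off-diagonal entries of $\Sigma'$, which makes its optimal set unique. This contradicts (F3). Hence $V_\Sigma(F_S;\bar n)\le s^2\le\Delta_S^2$. ∎

### G. Proof of Theorem 4

*Part (a).* Let $I$ be whichever of $[h]$ and its complement has the larger sum of $g_i^{-2}$. Let $i_0\notin I$ attain $\min_ig_i$. Put $u_i=4g_i$ for $i\in I\cup\{i_0\}$, and $u_i=1/4$ otherwise. Define
$$\rho_i=\tfrac12+u_i\ \ (i\le h),\qquad\rho_i=\tfrac12-u_i\ \ (i>h),\qquad X_i=\rho_iZ+\sqrt{1-\rho_i^2}\,Z_i,$$
with $Z,Z_1,\dots,Z_K$ independent standard normals. Then $\sigma_{ij}=\rho_i\rho_j$, and the optimal set consists of the $h$ largest $\rho_i$.

Suppose $S$ arises from $[h]$ by $k$ exchanges. Exchanging $i$ for $j$ lowers $v$ by at least $(u_i+u_j)(h-1)/4$, and $d(S^*|S)\le k(h-1)$. Therefore
$$\frac{d(S|S^*)}{d(S^*|S)}-1\ge\frac1{4k}\sum_{i\in S\triangle S^*}u_i .$$
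For $k=1$, the right side is at least $g_i$ for both exchanged arms. For $k\ge2$, at least $k-1$ of the terms equal $1/4$, so the right side is at least $1/32$. Hence $\gamma_i\ge g_i$ for all $i$.

For $i\in I$, move $\rho_i$ to the other side of $1/2$, at distance $2u_i$. It stays in $[1/4,3/4]$, and the new unique optimum exchanges $i$ and $i_0$. Rounds that omit $i$ have zero divergence. Rounds that include $i$ have divergence at most $Cg_i^2$, as one sees by also revealing $Z$.

By (F3), arm $i$ is observed at least $c\ell_0/g_i^2$ times in expectation. Summing over $I$ proves (a).

*Part (b).* We first construct many well-separated sets of equal value. Let $\Phi$ be a uniformly random $\pm1$ matrix with $K$ columns and $r=\lfloor K/(4\log_2(2K+1))\rfloor$ rows.

A vector $x\in\{0,\pm1\}^K$ with $s\ge2$ nonzero entries has $\mathbb P(\Phi x=0)\le s^{-r/2}$, and there are at most $(2eK/s)^s$ such vectors. We bound the product of these two numbers, for a small constant $c_4$ and large $K$.

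- For $s\le\sqrt K$, it is at most $(2eK)^{\sqrt K}2^{-r/2}$.
- For $\sqrt K<s\le c_4K$, it is at most $2^{K/40}2^{-K/20}$.

The sum over $s$ is less than one. So some $\Phi$ has no such vector with $2\le s\le c_4K$ in its kernel.

The vector $\Phi\mathbf 1_S$ takes at most $2^{K/4}$ values. Hence, for some $y$, the family $\mathcal C=\{S\in\mathcal A:\Phi\mathbf 1_S=y\}$ has at least $2^{K/2}$ members. Any two of them have symmetric difference larger than $c_4K$.

For $x=\mathbf 1_S$ we have $x_i^2=x_i=\sum_{j\ne i}x_ix_j/(h-1)$. Thus there are numbers $a_{ij}$ such that
$$\|\Phi\mathbf 1_S-y\|^2=\text{const}+\sum_{\{i,j\}\subseteq S}a_{ij}\quad\text{for all }S\in\mathcal A .$$
Let $\Sigma_0$ have off-diagonal entries $\beta(a-a_{ij})$, where $a>\max a_{ij}$ and $\beta>0$ is small enough that $\|\Sigma_0-I\|\le1/4$. Under $\Sigma_0$ the sets in $\mathcal C$ are tied, and every other set is worse by at least $\beta$.

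Fix $0<\theta\le\min(\beta/K^2,1/(4K))$. For $S\in\mathcal C$, obtain $\Sigma_S$ by adding $\theta$ to the correlations within $S$. Its eigenvalues lie in $[1/2,2]$, its optimal set is $S$, and $\Delta\asymp\theta K^2$. Since $\|F_{S,S'}\|_{\Sigma_S}\le K$, observing only $[K]$ gives
$$\mathsf T\le K^3/\Delta^2\le C/(\theta^2K).$$
Proposition 1, through the term $m=1$, gives $\mathsf T\ge c/\Delta^2$. So $\mathsf T\to\infty$ as $\theta\to0$.

Let $\nu=\max_{S\in\mathcal C}\mathbb E_{\Sigma_S}N$, which we may assume finite. Halt the algorithm before it exceeds $4\nu$ samples. It still identifies each $S\in\mathcal C$ with probability at least $1/2$.

By (8), a round that observes $A$ has divergence at most $C\theta^2|A|^2\le C\theta^2K|A|$ between $\Sigma_S$ and $\Sigma_0$. The whole transcript therefore has divergence at most $C\theta^2K\nu$. Fano's inequality gives
$$C\theta^2K\nu\ge\tfrac12\log|\mathcal C|-\log2\ge cK .$$
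Thus $\nu\ge c/\theta^2\ge c'K\mathsf T\ge c'\,\mathsf T\log|\mathcal A|$. ∎

## VIII. Conclusions

We answered the two questions of Liu and Bubeck in the fixed confidence setting. Random partners remove the need to keep sampling all optimal arms. When $\mathsf T\gg K$, the optimal cost per unit of $\log(1/\delta)$ is $(4+o(1))\mathsf T$, and $\mathsf T$ is governed by the MSEs of small subsets.

Our bounds leave a slack of order $K\log(1/\delta)$ on easy instances, and we have not shown that the terms involving $\Lambda$ and $K^2$ in Theorem 2 are necessary. Like the algorithms of [2], ours enumerate subsets; the problem contains maximum clique even when $\Sigma$ is known.
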